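# Penalties and Infeasibility: An undecidable problem for games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\psi$-penalized solutions of Reulke, Touati and El-Azouzi may violate the players' individual constraints, and they depend on the penalty function $\psi$. We ask whether $\psi$ can be chosen so that every solution is feasible. For semialgebraic games with a polyhedral coupled constraint in which only one player has an individual constraint, we give a necessary and sufficient condition that an algorithm can test. If two players have individual constraints, the question is undecidable, even for four-player games with piecewise quadratic utilities, piecewise linear constraints and a unique generalized Nash equilibrium. With five players, two of whom share a resource, it remains undecidable on games whose answer survives all sufficiently small perturbations of the utilities that preserve strict concavity in a player's own strategy.

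## 1 Introduction

In a generalized game, the choices of her opponents may leave a player with no feasible strategy. Reulke, Touati and El-Azouzi [RTE26] solve such games by replacing the individual constraints with penalties $\rho\psi_i$ and taking limits of equilibria as $\rho\to\infty$. These *$\psi$-penalized solutions* always exist, but they may be infeasible, and their dependence on $\psi$ is left open. An infeasible solution could reflect a real conflict between the constraints, or only a poor choice of penalty. We call a game *enforceable* if some penalty has only feasible solutions, and we ask which games are enforceable.

For a single decision maker, every penalty works when the problem is feasible and none works otherwise. For games, the literature on penalty methods builds the penalty from given constraint functions and seeks sufficient conditions for obtaining a generalized Nash equilibrium (GNE) [FK10, KS16, BP22]. To our knowledge, the existence of a suitable penalty among all those admitted in [RTE26] has not been studied. For a semialgebraic game, any one semialgebraic penalty can be tested by quantifier elimination. The difficulty is that there are infinitely many to test.

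In this paper, we show that decidability is lost exactly when a second player has an individual constraint. With one such player, semialgebraic data and a polyhedral coupled constraint, enforceability is a reachability question in a finite graph (Theorem 1). With two such players, it encodes Hilbert's tenth problem, already in four-player games (Theorem 2). With five players and one shared resource, the encoding survives small perturbations of the utilities that preserve strict concavity (Theorem 3). The unknowns of a Diophantine equation become winding numbers of best replies. Products of unknowns arise because a player's reply cannot depend on her own strategy. The reduction draws on ideas from [BS88, ČKM+14, FK15].

Section 2 defines the problem and Section 3 contains the results. Section 4 gives an example, and Section 5 compares the results with earlier work. The Appendix contains a table of notations and a geometric construction.

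## 2 Model and Concept

We use the model of [RTE26]. Player $i\in\{1,\dots,N\}$ chooses $a_i$ in a compact interval $\mathcal A_i$. Her utility $u_i$ is continuous on $\mathcal A=\prod_j\mathcal A_j$ and concave in $a_i$. We take the coupled constraint $\mathcal L\subseteq\mathcal A$ to be a polytope, so that its sections $L_i(a_{-i})$ vary continuously where they are nonempty [WW69]. The individual constraint $C_i(a_{-i})\subseteq L_i(a_{-i})$ has convex, possibly empty values and a closed graph $\Gamma(C_i)$. Player $i$ is *constrained* if $C_i\ne L_i$. A profile is *feasible* if it lies in every $\Gamma(C_i)$.

We write $|\cdot|$ for the maximum norm and $d$ for the associated distance, with $d(\cdot,\emptyset)=1$. The closed $\delta$-neighborhood of a set $S$ is $S^\delta$. Polyhedra are compact and have rational vertices. A *PL* map is continuous and piecewise linear, with finitely many rational pieces.

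### 2.1 Penalized solutions

A *penalty* is a family of continuous functions $\psi_i:\mathcal A\to\mathbb R_{\ge0}$ such that $\psi_i$ is convex in $a_i$ and vanishes exactly on $\Gamma(C_i)$. Since we may add $d(\cdot,\mathcal L)$ to $\psi_i$, it suffices to check the last condition on $\mathcal L$. The penalty of an unconstrained player vanishes on $\mathcal L$.

In the game $G_\rho$, player $i$ maximizes $u_i-\rho\psi_i$ over $L_i(a_{-i})$. Given $\rho_n\to\infty$, a *$\psi$-penalized solution* is an accumulation point of a sequence of equilibria of the games $G_{\rho_n}$. Every $G_\rho$ has an equilibrium [Ros65], so any limit of equilibria along a subsequence is a solution.

We need Lemma 1 of [RTE26] in a form that concerns one player at a time.

**Lemma 1.** *Let $\rho_n\to\infty$ and $a^n\to a$ in $\mathcal L$, where $a_i^n$ is a best reply to $a^n_{-i}$ in $G_{\rho_n}$. Then $a_i$ minimizes $\psi_i(\cdot,a_{-i})$ on $L_i(a_{-i})$. In particular, $a_i\in C_i(a_{-i})$ unless this set is empty. If player $i$ is unconstrained, then $a_i$ maximizes $u_i(\cdot,a_{-i})$ on $L_i(a_{-i})$.*

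*Proof.* Given $c\in L_i(a_{-i})$, choose $c^n\in L_i(a^n_{-i})$ with $c^n\to c$. Then
$$u_i(a^n)-u_i(c^n,a^n_{-i})\ge\rho_n\big(\psi_i(a^n)-\psi_i(c^n,a^n_{-i})\big).$$
Dividing by $\rho_n$ and passing to the limit proves the first claim. For an unconstrained player the right-hand side is zero, which proves the last. ∎

### 2.2 Enforceable games

**Definition 1.** A game is *enforceable* if there are a penalty $\psi$ and a sequence $\rho_n\to\infty$ for which every $\psi$-penalized solution is feasible.

The penalties constructed below work for every sequence. Our results therefore also hold if the sequence is prescribed.

## 3 Main Results

Section 3.1 treats one constrained player. Section 3.2 translates a Diophantine equation into a problem about continuous maps. Sections 3.3 and 3.4 realize that problem in games with two constrained players.

### 3.1 One constrained player

Assume that only player 1 is constrained and that the utilities and $\Gamma(C_1)$ are semialgebraic. Let $D_1=\{a_{-1}:C_1(a_{-1})\neq\emptyset\}$. Let $M\subseteq\mathcal L$ be the set of profiles at which every player $i\ge2$ plays a best reply. Both sets are compact. Put
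$$M^\circ=\{a\in M: a_{-1}\notin D_1\}.$$
By Lemma 1, every solution lies in $M$, and it is infeasible exactly when it lies in $M^\circ$.

Being semialgebraic, $M^\circ$ has finitely many connected components, and they are path connected. Call a component $X$ *high* if

- **(H1)** $X$ contains a point with $a_1=\max L_1(a_{-1})$, or
- **(H2)** $\overline X$ contains a point with $a_{-1}\in D_1$ and $a_1>\max C_1(a_{-1})$.

Define *low* in the same way, with $\min$ and $<$. A component can be both high and low. Write $X\to X'$ if there are $a\in X$ and $a'\in X'$ with $a_{-1}=a'_{-1}$ and $a_1\le a_1'$.

**Theorem 1.** *Under these assumptions, the game is enforceable if and only if there is no chain $X_0\to\dots\to X_k$, $k\ge0$, with $X_0$ high and $X_k$ low. In particular, enforceability does not depend on $u_1$, and it is decidable when the data have rational coefficients.*

*Proof. Necessity.* Suppose that such a chain exists and that $\psi$ and $(\rho_n)$ have only feasible solutions. Call $a\in\mathcal L$ *$n$-high* if $a_1$ is strictly larger than every best reply of player 1 to $a_{-1}$ in $G_{\rho_n}$, and *$n$-low* if it is strictly smaller than all of them. The best replies form nonempty intervals and have a closed graph. Hence these two sets are disjoint and open in $\mathcal L$, and a point of $M$ lying in neither is an equilibrium of $G_{\rho_n}$.

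The component $X_0$ contains a point that is not $n$-low for any large $n$. This is clear under (H1). Under (H2), take the point $\bar a\in\overline{X_0}$ given there and some $\bar c\in C_1(\bar a_{-1})$. Then $\bar c<\bar a_1$ and $\psi_1(\bar c,\bar a_{-1})=0<\psi_1(\bar a)$. By continuity, there are $a\in X_0$ and $c\in L_1(a_{-1})$ with $c<a_1$ and $\psi_1(c,a_{-1})<\psi_1(a)$. For large $n$, player 1 strictly prefers $c$ to $a_1$, so $a$ is $n$-high by concavity. Symmetrically, $X_k$ contains a point that is not $n$-high for any large $n$.

Join the first of these points to the second by paths inside $X_0,\dots,X_k$, alternating with the upward jumps that define the arrows. The union of the paths is a compact subset of $M^\circ$, so it contains no equilibrium for large $n$. The starting point is then $n$-high. This property is preserved along each path by connectedness, and across each jump by definition. The endpoint is therefore $n$-high, a contradiction.

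*Sufficiency.* Let $M^+$ be the union of the components reachable from a high component, and let $M^-=M^\circ\setminus M^+$. No component of $M^+$ is low, and no component of $M^-$ is high. With $e_1$ the first basis vector, put
$$S^-=\big(\Gamma(C_1)\cup M^-\big)-\mathbb R_{\ge0}e_1,\qquad S^+=\big(\Gamma(C_1)\cup M^+\big)+\mathbb R_{\ge0}e_1 .$$
A point of $\overline{M^-}\setminus M^-$ has $a_{-1}\in D_1$, and it lies in $S^-$ because (H2) fails. Thus $S^-$ is closed, and so is $S^+$. No arrow leads from $M^+$ to $M^-$, so $M^+\cap S^-=M^-\cap S^+=\emptyset$. Define
$$\psi_1(a)=d(a_{-1},D_1)+\int_{\min\mathcal A_1}^{a_1}d\big((t,a_{-1}),S^-\big)\,dt+\int_{a_1}^{\max\mathcal A_1}d\big((t,a_{-1}),S^+\big)\,dt .$$
Its derivative in $a_1$ is $d(a,S^-)-d(a,S^+)$, which is nondecreasing in $a_1$. Over a point of $D_1$, the sections of $S^-$ and $S^+$ are $(-\infty,\max C_1]$ and $[\min C_1,\infty)$. Hence $\psi_1$ vanishes exactly on $\Gamma(C_1)$ and is a penalty.

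At a point of $M^+$, the derivative is positive and $a_1>\min L_1(a_{-1})$. At a point of $M^-$, it is negative and $a_1<\max L_1(a_{-1})$. In neither case does $a_1$ minimize the penalty. By Lemma 1, no solution lies in $M^\circ$.

*Decidability.* The components of a semialgebraic set are computable, and the labels and arrows are first-order conditions over the reals, which are decidable [BPR06]. ∎

### 3.2 Encoding a Diophantine equation

No algorithm decides whether a polynomial equation $\mathcal E$ with integer coefficients has an integer solution [Mat93]. By naming intermediate results, we can rewrite $\mathcal E$ as a system of equations $\xi_k+\xi_l=\xi_m$ and $\xi_k\xi_l=\xi_m$, with $\xi_0=1$. Introduce a second vector $\xi'$ with $\xi_0'=1$. Require $\xi_k\xi_0'=\xi_0\xi_k'$ for every $k$, and write the equations as $(\xi_k+\xi_l)\xi'_0=\xi_m\xi'_0$ and $\xi_k\xi'_l=\xi_m\xi'_0$. We obtain an equivalent system
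$$\xi_0=\xi_0'=1,\qquad p_j(\xi)\,q_j'(\xi')=q_j(\xi)\,p_j'(\xi')\quad(1\le j\le J),$$
where $p_j,q_j,p_j',q_j'$ are integer linear forms.

In the open box $Q=(1,2)\times(0,1)\times(\tfrac12,1)$, choose an oriented simple closed polygon $\gamma$ and polyhedral surfaces $T_1,\dots,T_J$, all disjoint. Each $T_j$ is a torus with an open disc removed, with standard homology basis $\mu_j,\lambda_j$. Put
$$P=\gamma\cup\bigcup_jT_j,\qquad K=\gamma\cup\bigcup_j\partial T_j .$$
Cohomology has integer coefficients. Evaluation on $\gamma,\mu_1,\lambda_1,\dots,\mu_J,\lambda_J$ identifies $H^1(P)$ with $\mathbb Z^{1+2J}$. Let $\Lambda_+$ be the subgroup of all vectors $(\xi_0,p_1(\xi),q_1(\xi),\dots,p_J(\xi),q_J(\xi))$ with $\xi$ an integer vector. Define $\Lambda_-$ likewise with the primed forms. Then $\mathcal E$ is solvable if and only if there are $\alpha\in\Lambda_+$ and $\beta\in\Lambda_-$ with
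$$\alpha(\gamma)=\beta(\gamma)=1,\qquad \alpha(\mu_j)\beta(\lambda_j)=\alpha(\lambda_j)\beta(\mu_j)\quad(1\le j\le J).\tag{1}$$

By Lemma 4 in the Appendix, we can compute polyhedra $W_+,W_-\subset Q$, a rational $\delta>0$ and a PL map $r:\overline Q\to\overline Q$ such that:

- **(W1)** $P\subseteq W_\pm$, and the image of the restriction $H^1(W_\pm)\to H^1(P)$ is $\Lambda_\pm$.
- **(W2)** $W_+\cap W_-$ is the union of $P$ and a polyhedron of dimension at most one.
- **(W3)** For each $S\in\{W_+,W_-,\gamma,\partial T_1,\dots,\partial T_J\}$, we have $S^{2\delta}\subset Q$ and $r(S^{2\delta})\subseteq S$. The map $r:\gamma\to\gamma$ is homotopic to the identity.

For $y\in\mathbb R^3$, let $Ry=(-y_1,y_2,y_3)$ and $\bar y=(|y_1|,y_2,y_3)$. Put
$$W=W_+\cup R(W_-),\qquad \Pi_+=[1,2]\times[0,1],\qquad\Pi_-=[-2,-1]\times[0,1].$$
If $y\in W^{2\delta}$ and $\pm$ is the sign of $y_1$, then $\bar y\in W_\pm^{2\delta}$ and $(y_1,y_2)\in\Pi_\pm$.

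Let $h:K\to[-3,3]^2$ be a PL map that vanishes on every $\partial T_j$ and sends $\gamma$ once counterclockwise around the boundary of the square. Define
$$D=K^\delta\cup\{x_3\le\tfrac14\},\qquad b=h\circ r\ \text{ on }K^\delta,\qquad b=0\ \text{ on }\{x_3\le\tfrac14\}.$$
In the games below, $D$ will describe where players 1 and 2 have a feasible strategy, and $b$ will give that strategy. Note that
$$d\big(b(x),\Pi_+\cup\Pi_-\big)\ge1\qquad\text{for all }x\in D.\tag{2}$$

First, we show that an integer solution gives a useful extension of $b$.

**Lemma 2.** *If $\mathcal E$ is solvable, then $b$ extends to a PL map $f:\mathbb R^3\to[-3,3]^2$ such that $f(W_+^{2\delta})\cap\Pi_+=\emptyset$ and $f(W_-^{2\delta})\cap\Pi_-=\emptyset$.*

*Proof.* Take $\alpha,\beta$ satisfying (1), and extend them to $W_+$ and $W_-$ by (W1). Let $Y_\pm=[-3,3]^2\setminus\Pi_\pm$ and $Y=Y_+\cap Y_-$. A loop in $Y$ has a winding number around each rectangle, and every pair of integers occurs. We construct a map $F:W_+\cap W_-\to Y$ that extends $h$ and has winding numbers $(\alpha(c),\beta(c))$ along every cycle $c$.

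On $\gamma$, take $F=h$. For $T_j$, condition (1) gives $w\in\mathbb Z^2$ and $k,l\in\mathbb Z$ such that
$$(\alpha(\mu_j),\alpha(\lambda_j))=kw,\qquad(\beta(\mu_j),\beta(\lambda_j))=lw .$$
Map the torus $T_j/\partial T_j$ to a circle with degrees $w$ along $\mu_j,\lambda_j$. Compose with a loop in $Y$ that has winding numbers $(k,l)$ and sends the image of $\partial T_j$ to $0$. This defines $F$ on $P$.

By (W2), the rest of $W_+\cap W_-$ is obtained by adding vertices and then edges, one at a time. Send the new vertices to $0$. An edge joining two components creates no cycle, and we send it to any path in $Y$ with the required endpoints. Any other edge creates one independent cycle, whose two winding numbers we prescribe by the choice of path.

Each $Y_\pm$ is homotopy equivalent to a circle, so maps into it are classified up to homotopy by $H^1$ [Hat02]. Since $\alpha$ is defined on $W_+$, the homotopy extension property extends $F$ to a map $W_+\to Y_+$. Likewise, $F$ extends to $W_-\to Y_-$. The extensions agree on $W_+\cap W_-$, and Tietze's theorem gives $F:\overline Q\to[-3,3]^2$.

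Avoiding a closed rectangle on a compact set is an open condition. We may therefore replace $F$ by a PL approximation that still equals $h$ on $K$. Put $f=F\circ r$ on $\overline Q$ and $f=0$ on $\{x_3\le\frac14\}$, and take any PL extension with values in the square. By (W3), $f$ has the required properties. ∎

Now we prove a converse. In its applications, $\phi$ is the pair of best replies of players 1 and 2, and $s$ is what the other strategies reveal about $a_1$.

**Lemma 3.** *Let $\phi:W^\delta\to\mathbb R^2$ and $s:W^\delta\to\mathbb R$ be continuous, and assume that*

- *(i) $|\phi(y)-b(\bar y)|<1$ whenever $\bar y\in K^{\delta/2}$,*
- *(ii) $\big|s(y)-|y_1|\big|<\delta/4$ for all $y$,*
- *(iii) $\phi_1(y)$ depends only on $(s(y),y_2,y_3)$.*

*If $\mathcal E$ is not solvable, then $\phi(y)=(y_1,y_2)$ for some $y\in W^\delta$.*

*Proof.* Suppose there is no such $y$. Let $\theta(y)\in S^1\subset\mathbb C$ be the direction of $\phi(y)-(y_1,y_2)$. The winding numbers of $\theta$ and $\theta\circ R$ define classes $\alpha,\beta\in H^1(P)$. These maps are defined on $W_+$ and $W_-$ respectively, so $\alpha\in\Lambda_+$ and $\beta\in\Lambda_-$ by (W1). We show that (1) holds, which is a contradiction.

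Along $\gamma$, the map $b$ winds once around the boundary of the square, while $(\pm x_1,x_2)$ stays in $\Pi_\pm$. By (i) and (2), replacing $b$ by $\phi$ does not change the winding number of the difference. Hence $\alpha(\gamma)=\beta(\gamma)=1$.

Fix $j$ and let $I=[-\delta/2,\delta/2]$. For $(x,v)\in T_j\times I$, put $x'=R(x+ve_1)\in W^\delta$ and
$$\Phi(x,v)=\big(\theta(x),\ \theta(x'),\ s(x')-s(x)\big)\in S^1\times S^1\times\mathbb R .$$
The map $\Phi$ misses $(1,-1,0)$. Indeed, the first two coordinates would give $\phi_1(x)>x_1>0>x_1'>\phi_1(x')$, whereas the third would give $\phi_1(x)=\phi_1(x')$ by (iii).

By (ii), the third coordinate is $v+e(x,v)$ with $|e|<\delta/2$. By (W3), $b$ vanishes on $(\partial T_j)^\delta$. For $x\in\partial T_j$, condition (i) therefore places $\theta(x)$ in the open left half-circle and $\theta(x')$ in the open right half-circle.

Attach a disc $\Delta$ to $T_j$ to obtain a closed torus $\widehat T$. By Tietze's theorem, extend the first two coordinates over $\Delta\times I$ within these half-circles, and extend $e$ with the same bound. The extended map still misses $(1,-1,0)$, so its degree at that point is zero.

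Now shrink $e$ to zero, and shrink the argument $v$ to zero in the first two coordinates. During this homotopy, the third coordinate does not vanish on $\widehat T\times\partial I$. The homotopy ends at $(x,v)\mapsto(\Theta(x),v)$, where $\Theta:\widehat T\to S^1\times S^1$ equals $(\theta,\theta\circ R)$ on $T_j$. The degree of a map between tori is the determinant of its action on first homology. Thus
$$0=\deg\Theta=\pm\big(\alpha(\mu_j)\beta(\lambda_j)-\alpha(\lambda_j)\beta(\mu_j)\big).$$
This proves (1). ∎

### 3.3 Two constrained players

We define a four-player game $G^{\mathcal E}$ with
$$\mathcal L=\mathcal A=[-3,3]^2\times[0,1]\times[-3,7].$$
The utilities are $u_i(a)=-(a_i-t_i(a_{-i}))^2$, with PL targets
$$t_1=t_2=0,\qquad t_3=\tau-d\big((a_1,a_2,\tau),W^\delta\big),\qquad t_4=|a_1|+a_2+a_3,$$
where $\tau=a_4-|a_1|-a_2$. Players 3 and 4 are unconstrained. Put
$$x^1=(a_4-a_2-a_3,\ a_2,\ a_3),\qquad x^2=(|a_1|,\ a_4-|a_1|-a_3,\ a_3).$$
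The point $x^i$ does not depend on $a_i$. For $i=1,2$, let
$$C_i(a_{-i})=\begin{cases}\{b_i(x^i)\}&x^i\in D,\\ \emptyset&x^i\notin D.\end{cases}\tag{3}$$

**Theorem 2.** *The game $G^{\mathcal E}$ is computable from $\mathcal E$, and its only GNE is $0$. The following statements are equivalent:*

- *(a) $\mathcal E$ has an integer solution.*
- *(b) For some PL penalty and every sequence $\rho_n\to\infty$, the only solution of $G^{\mathcal E}$ is $0$.*
- *(c) $G^{\mathcal E}$ is enforceable.*

*Consequently, enforceability is undecidable for four-player games with two constrained players, piecewise quadratic utilities and piecewise linear constraints.*

*Proof.* Write $y=(a_1,a_2,a_3)$. Player 4 plays a best reply exactly at the profiles
$$a(y)=(y,\ |y_1|+y_2+y_3).$$
At such a profile, $x^1=x^2=\bar y$, and the best reply of player 3 is $\max\{0,\ y_3-d(y,W^\delta)\}$. Thus both unconstrained players play best replies exactly at the profiles $a(y)$ with $y_3=0$ or $y\in W^\delta$.

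If $y\in W^\delta$, then $a(y)$ is infeasible by (2). If $y_3=0$, then $C_1=C_2=\{0\}$. Hence the only GNE is $0$. By Lemma 1, every solution is either $0$ or a profile $a(y)$ with $y\in W^\delta$.

*(a) implies (b).* Take $f$ from Lemma 2 and define
$$\psi_i(a)=|a_i-f_i(x^i)|+d(x^i,D),\qquad i=1,2.\tag{4}$$
This is a PL penalty. If $a(y)$ were a solution with $y\in W^\delta$, Lemma 1 would give $(y_1,y_2)=f(\bar y)$, contrary to Lemma 2.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that $\mathcal E$ is not solvable, and take any $\psi$ and $(\rho_n)$. For $y\in W^\delta$ and $i=1,2$, let $\phi_i^n(y)$ be the best reply to $a(y)_{-i}$ in $G_{\rho_n}$. It is unique by strict concavity, and hence continuous in $y$. By Lemma 1 and compactness, $\phi^n(y)\to b(\bar y)$ uniformly on the set where $\bar y\in K^{\delta/2}$. Moreover, $a(y)_{-1}$ depends only on $(|y_1|,y_2,y_3)$.

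For large $n$, Lemma 3 therefore applies with $s(y)=|y_1|$. It gives $y^n\in W^\delta$ such that $a(y^n)$ is an equilibrium of $G_{\rho_n}$. An accumulation point of these equilibria is an infeasible solution. ∎

**Remark 1.** The profile $0$ is an equilibrium of every penalized game of $G^{\mathcal E}$. It is therefore also undecidable whether some penalty has a unique solution.

The next corollary shows that the penalties needed can be very complicated.

**Corollary 1.** *Consider the enforceable games $G^{\mathcal E}$. No computable function of $\mathcal E$ bounds the length of the shortest formula, with integer coefficients, defining a semialgebraic penalty whose solutions are feasible for every sequence $(\rho_n)$.*

*Proof.* A given formula defines such a penalty if and only if it defines a penalty and every limit of equilibria of $G_\rho$, as $\rho\to\infty$, is feasible. This is a first-order statement over the reals. A computable bound would let us decide $\mathcal E$ by testing finitely many formulas. ∎

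The graphs of the constraints (3) are not convex. Three more players remove this feature.

**Corollary 2.** *Enforceability is undecidable for seven-player games with piecewise quadratic utilities and $\mathcal L=\mathcal A$ in which only players $i=1,2$ are constrained, by the linear equations $a_i=a_{4+i}$ and $a_7=0$.*

*Proof.* Extend $b$ to a PL map $\mathbb R^3\to[-3,3]^2$. Add to $G^{\mathcal E}$ players 5, 6, 7 with strategy sets $[-3,3]$, $[-3,3]$, $[0,1]$ and targets $b_1(x^1)$, $b_2(x^1)$, $\min\{1,d(x^1,D)\}$. When players 3 to 7 play best replies, the new constraints coincide with (3) and the three new strategies are functions of $\bar y$. The proof that (c) implies (a) is thus unchanged.

For the converse, use $\psi_i=|a_i-a_{4+i}-c_i|+a_7$, where $c_i$ is the point of $[-\kappa a_7,\kappa a_7]$ nearest to $(f_i-b_i)(x^i)$. This is a penalty for every $\kappa>0$. The map $f-b$ is bounded, Lipschitz and zero on $D$. For large $\kappa$, the minimizer of $\psi_i$ is therefore $f_i(\bar y)$ whenever players 3 to 7 play best replies. We conclude as before. ∎

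### 3.4 Perturbations of the utilities

In $G^{\mathcal E}$, the best replies of players 3 and 4 match exactly on a continuum, and a small change of utilities can destroy it. A shared resource, as in Divide-the-Dollar, produces a continuum that persists.

We define a five-player game $\widehat G^{\mathcal E}$ with
$$\mathcal A=[-3,3]^2\times[0,1]^2\times[-3,6],\qquad\mathcal L=\{a\in\mathcal A:a_3+a_4\le1\}.$$
Again $u_i=-(a_i-t_i)^2$, now with
$$t_1=t_2=0,\quad t_3=\max\Big\{0,\ 1-\tfrac1\delta\, d\big((a_1,a_2,1-a_4),W^\delta\big)\Big\},\quad t_4=1,\quad t_5=|a_1|+a_2 .$$
Only players 1 and 2 are constrained. Their constraints are given by (3), intersected with $L_i(a_{-i})$, where now
$$x^1=(a_5-a_2,\ a_2,\ a_3),\qquad x^2=(|a_1|,\ a_5-|a_1|,\ a_3).$$
An *$\varepsilon$-perturbation* keeps all constraints and replaces each $u_i$ by a continuous function $\tilde u_i$, strictly concave in $a_i$, with $|\tilde u_i-u_i|\le\varepsilon$ on $\mathcal A$.

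**Theorem 3.** *For every $\mathcal E$ there is $\varepsilon>0$ with the following property. If $\mathcal E$ is solvable, then every $\varepsilon$-perturbation of $\widehat G^{\mathcal E}$ is enforceable, all by the same penalty. Otherwise, none is enforceable. Thus enforceability is undecidable even for five-player games that are promised to have the same answer as all their sufficiently small perturbations.*

*Proof.* Put $\eta=\sqrt{2\varepsilon}$. The maximizer $\tilde t_i(a_{-i})$ of $\tilde u_i$ over $\mathcal A_i$ is continuous in $a_{-i}$. Since $t_i\in\mathcal A_i$, we have $|\tilde t_i-t_i|\le\eta$. The best replies of players 3, 4 and 5 are
$$\min\{\tilde t_3,1-a_4\},\qquad\min\{\tilde t_4,1-a_3\},\qquad\tilde t_5 .$$
Write $y=(a_1,a_2,a_3)$. Whenever player 5 plays a best reply, $|x^i-\bar y|\le\eta$ for $i=1,2$.

*First case.* Let $\mathcal E$ be solvable. Use the penalty (4) on $\mathcal L$, take $\eta<\frac14$, and let $a$ be a solution. If $a_3\le\frac14$, then $x^1,x^2\in D$, and $a$ is feasible by Lemma 1.

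If $a_3>\frac14$, then $a_4=1-a_3$ and $t_3\ge a_3-\eta>0$, so $y\in W^{2\delta}$. Lemma 1 gives $a_i=f_i(x^i)$ for $i=1,2$. Hence $f(\bar y)$ is within $\eta\operatorname{Lip}(f)$ of $(y_1,y_2)\in\Pi_\pm$. This is impossible for small $\eta$, because $f(W_\pm^{2\delta})$ and $\Pi_\pm$ are disjoint compact sets.

*Second case.* Let $\mathcal E$ be unsolvable. Choose $\eta<\delta/4$ so small that $\eta\le y_3\le1-\eta$ on $W^\delta$, and that $|b(x)-b(x')|\le\frac12$ whenever $x,x'\in D$ and $|x-x'|\le2\eta$. For $y\in W^\delta$, put
$$a(y)=\big(y,\ 1-y_3,\ \tilde t_5(y,1-y_3)\big),\qquad s(y)=a_5(y)-y_2 .$$
At $a(y)$ we have $t_3=t_4=1$, so players 3, 4 and 5 play best replies. The profile is infeasible, since otherwise $(y_1,y_2)=(b_1(x^1),b_2(x^2))$ would be within $\frac12$ of $b(x^1)$, contrary to (2).

Take any $\psi$ and $(\rho_n)$, and let $\phi^n(y)$ be the pair of best replies of players 1 and 2 at $a(y)$. It is continuous in $y$. Condition (ii) of Lemma 3 holds because $\eta<\delta/4$. Condition (iii) holds because $a(y)_{-1}$ is determined by $(s(y),y_2,y_3)$. If $\bar y\in K^{\delta/2}$, then $x^i\in K^\delta$. By Lemma 1 and compactness, $\phi_i^n(y)$ converges uniformly on this set to $b_i(x^i)$, which is within $\frac12$ of $b_i(\bar y)$. So condition (i) holds for large $n$.

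Lemma 3 now gives equilibria in the compact set $a(W^\delta)$ for all large $n$, and hence an infeasible solution. ∎

**Remark 2.** When $\mathcal E$ is solvable, $\varepsilon$ depends on $f$ and thus on the integer solution. We do not claim that it can be computed from $\mathcal E$ in advance.

## 4 Example

We illustrate Theorem 1 with a game in which the obstruction involves two components. Let $\mathcal L=\mathcal A=[-2,2]\times[-1,3]\times[-6,6]$. Players 2 and 3 are unconstrained, with
$$u_2=-(a_2-a_1^2+1)^2,\qquad u_3=-(a_3-a_1^3+a_1)^2 .$$
Let $u_1=a_1$ and fix $\kappa\ge0$. If $|a_2|<\frac12$, player 1 has no feasible strategy. Otherwise, she must play the point of $[-2,2]$ nearest to $\kappa a_2a_3$. The profile $(0,-1,0)$ is a GNE for every $\kappa$.

The set $M$ is the curve $(t,t^2-1,t^3-t)$. The set $M^\circ$ consists of the two arcs $X_-$ and $X_+$ on which $\frac12<t^2<\frac32$, with $t<0$ and $t>0$ respectively. The only arrow between distinct components is $X_-\to X_+$, which comes from the profiles $(-1,0,0)$ and $(1,0,0)$. At the ends of the arcs, $\kappa a_2a_3=\kappa t/4$.

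For $\kappa<4$, the arc $X_-$ is only low and $X_+$ is only high. For $\kappa=4$, neither arc has a label. For $\kappa>4$, the arc $X_-$ is only high and $X_+$ is only low. Hence the game is enforceable exactly when $\kappa\le4$.

For $\kappa>4$, keeping solutions off $X_-$ requires player 1 to answer $(a_2,a_3)=(0,0)$ with less than $-1$. Keeping them off $X_+$ requires her to answer the same strategies with more than $1$.

## 5 Relation to other concepts

### 5.1 Exact penalization

Theorem 3 of [RTE26] gives conditions under which a given profile is an equilibrium for all large $\rho$. Conditions under which the equilibria of a penalized game are GNEs are given in [FK10, BP22]. Our construction limits what such conditions can achieve.

If $\mathcal E$ is solvable and $\rho>6$, then under the penalty (4) the best reply of player $i=1,2$ in $G^{\mathcal E}$ is exactly $f_i(x^i)$. The penalized game then has $0$ as its only equilibrium. If $\mathcal E$ is not solvable, every penalty has infeasible equilibria for all large $\rho$. Hence no algorithmically testable condition characterizes the semialgebraic games for which some penalty reproduces the set of GNEs for all large $\rho$.

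### 5.2 Essential equilibria

A best reply cannot depend on the player's own strategy. This is a known obstacle to realizing arbitrary maps by games in the theory of essential equilibria [GW05, GLP23]. In [GLP23], it is overcome by letting another player carry a copy of that strategy. Player 4 in $G^{\mathcal E}$ is a deliberately imperfect version of this device: her strategy reveals everything except the sign of $a_1$. The missing sign gives condition (iii) of Lemma 3, and with it the quadratic equations in (1).

### 5.3 Extension problems

Čadek, Krčál, Matoušek, Vokřínek and Wagner [ČKM+14] reduced Hilbert's tenth problem to the extension of maps into spheres and wedges of two spheres, of dimension at least two. Franek and Krčál [FK15] deduced that robust solvability of $n$ piecewise linear equations is undecidable for odd $n\ge3$. They also showed that it is decidable for $n\le2$. We borrow from [ČKM+14] the idea of expressing quadratic equations as obstructions to extension.

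Two constrained players give only two equations, so Theorem 2 needs an obstruction beyond the winding numbers of a single map. Lemmas 2 and 3 obtain it by combining maps into a wedge of two circles with linear conditions on their winding numbers. This is a geometric counterpart of the undecidability of equations with abelianization constraints, due to Büchi and Senger for free monoids [BS88] and extended to groups by Ciobanu and Garreta [CG22].

## 6 Future Works

The threshold of two constrained players is sharp, but we do not know whether four players are needed. Decidability remains open for two- and three-player games with at least two constrained players. It is also open whether every enforceable semialgebraic game is enforced by a semialgebraic penalty. If so, enforceability could be confirmed by a terminating search, although by Theorem 2 it could not always be refuted. Finally, it would be useful to find decidable classes with many constrained players, such as games with linear utilities and linear constraints.

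## Appendix

| Notation | Meaning |
|---|---|
| $\mathcal L$, $L_i$, $C_i$ | coupled constraint, its sections, individual constraint |
| $M$, $M^\circ$ | profiles where players $i\ge2$ play best replies; those among them where $C_1$ is empty |
| $\mathcal E$ | Diophantine equation |
| $P$, $K$ | union of $\gamma$ with the surfaces $T_j$; union of $\gamma$ with their boundaries |
| $\Lambda_\pm$, $W_\pm$ | subgroups of $H^1(P)$ and polyhedra realizing them |
| $Ry$, $\bar y$ | $(-y_1,y_2,y_3)$ and $(\lvert y_1\rvert,y_2,y_3)$ |
| $D$, $b$ | domain and values of the constraints (3) |
| $G^{\mathcal E}$, $\widehat G^{\mathcal E}$ | the four-player and five-player games |

*Table 1: Notations.*

It remains to prove the geometric statement used in Section 3.2.

**Lemma 4.** *From $P$ and generators of $\Lambda_\pm$, one can compute $W_\pm$, $\delta$ and $r$ satisfying (W1)–(W3).*

*Proof. (W1).* Since $H^2(P)=0$, Alexander duality [Hat02] shows that $Q\setminus P$ is connected. It also shows that every class in $H^1(P)$ is the linking number with a 1-cycle in $Q\setminus P$. By connectedness and general position, we can represent the generators of $\Lambda_+$ by disjoint simple closed polygons in $Q\setminus P$.

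Take a closed box in $Q$ whose interior contains $P$ and these polygons. Remove thin open polyhedral tubes around the polygons, disjoint from $P$. By duality again, the first cohomology group of the remaining polyhedron is generated by the linking numbers with the polygons. Triangulate this polyhedron with $P$ as a full subcomplex, and let $W_+$ be its 2-skeleton. Passing to the 2-skeleton does not change $H^1$, so (W1) holds. Construct $W_-$ in the same way.

*(W2).* The triangles of $W_+$ lie in finitely many planes. Move each vertex of $W_-$ outside $P$ to a nearby rational point on none of these planes. A small enough move keeps $W_-$ embedded and preserves (W1). Since $P$ is full, every triangle of $W_-$ not contained in $P$ has a vertex outside $P$. It therefore meets each plane in dimension at most one, which gives (W2).

Both (W1) and (W2) can be tested algorithmically for rational polyhedra. An exhaustive search thus finds a suitable pair.

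*(W3).* Triangulate $\overline Q$ so that all the sets $S$ in (W3) are subcomplexes. A vertex of the second barycentric subdivision corresponds to a chain $\sigma_0\subset\dots\subset\sigma_k$ of original simplices. Send it to the barycenter of $\sigma_0$ and extend linearly. The resulting map $r$ sends every original simplex into itself, so $r:\gamma\to\gamma$ is homotopic to the identity.

A simplex of the second subdivision corresponds to a nested family of chains. If it meets $S$, its smallest chain consists of simplices of $S$. The least element of each of its chains is then a simplex of $S$, so $r$ maps the simplex into $S$. The simplices meeting $S$ form a neighborhood of $S$. It suffices to choose a rational $\delta$ such that each $S^{2\delta}$ lies in this neighborhood and in $Q$. ∎
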